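# Slow Elimination and Rationalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Never best responses can be eliminated globally, by comparing a strategy with all strategies of the initial game, or locally, by comparing it with the remaining ones. Apt observed that when best responses need not exist, local elimination can get further if it is slowed down. We show how slow it may have to be.

We construct two games with two players that global elimination reduces to a single joint strategy in four rounds. Local elimination can reach the same outcome in both. The first game has compact strategy sets and discontinuous piecewise linear payoffs, and the shortest local elimination that succeeds has length exactly $\mathfrak c=2^{\aleph_0}$. The second is obtained by deleting one strategy from a $C^\infty$ game on the unit square. There the shortest length is exactly $\mathrm{add}(\mathcal N)+1$, where $\mathrm{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null. Both results hold for pure and for probabilistic beliefs.

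Two further results delimit these examples. For pure beliefs and semialgebraic or real analytic payoffs on a product of two intervals, whatever local elimination can reach, it can reach in fewer than $\omega_2$ rounds. Whether some two-player game with bounded continuous payoffs on Polish spaces and pure beliefs needs continuum many rounds is independent of ZFC.

## 1 Introduction

The rationalizable strategies of [Ber84] and [Pea84] are found by repeatedly removing never best responses (NBR). Apt [Apt05] distinguished three ways of doing so. The better response that justifies a removal may be taken from the initial game (the relation $\leadsto$), from the current game ($\to$), or from the game left after the removal ($\Rightarrow$). The first relation is order independent, and the quickest way to its outcome is to remove all NBR in each round. If best responses exist, the three relations generate the same sequences of games. For compact games with continuous payoffs and pure beliefs, $\omega$ rounds then suffice.

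When best responses need not exist, haste can be harmful. In Apt's version of Bertrand competition, removing all NBR by means of $\to$ gets stuck short of the outcome of $\leadsto$. A slower order reaches that outcome in two rounds, as quickly as $\leadsto$ does. This suggests that Apt's results on speed might survive in a weaker form: if $\to$ can reach the outcome of $\leadsto$ at all, then a well-chosen order does so without much delay.

We show that this fails as soon as either continuity or compactness is dropped. In both of the following games $\leadsto$ leaves one strategy to each player after four rounds.

- There is a piecewise linear game, in which one player picks a point of a closed rectangle and the other a point of a closed interval, where $\to$ and $\Rightarrow$ need exactly $\mathfrak c$ rounds to do the same (Corollary 3.2). No game with at most continuum many strategies needs a larger cardinal. More generally, every infinite chromatic number occurs in this way, in a game built from the graph (Theorem 3.1).
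- There is a $C^\infty$ game on $[0,1]\times[0,1]$ such that, once the strategy $1$ of the first player is deleted, $\to$ and $\Rightarrow$ need exactly $\mathrm{add}(\mathcal N)+1$ rounds (Theorem 4.1).

The two delays have different causes. In the first game certain strategies cannot be removed in the same round. In the second, the strategies close to the deleted one are needed as better responses until the end, although each set in a compact family covering them has to be cleared earlier.

We then ask whether simpler games could do the same. With two players, pure beliefs, interval strategy sets and semialgebraic or real analytic payoffs, fewer than $\omega_2$ rounds always suffice (Theorem 5.1). For bounded continuous payoffs on Polish spaces, ZFC does not decide whether continuum many rounds can be necessary (Corollary 5.3).

Long eliminations have been studied before, for procedures that remove everything possible in each round. Lipman [Lip94] showed that $\omega$ rounds may not suffice. Uncountable lengths can be obtained by writing a well-ordering into the payoffs; see [CLL07] and [Zob25, Example 2.8]. Arieli [Ari10] proved that for bounded continuous payoffs on Polish spaces, with Borel probability measures as beliefs, global elimination ends by round $\omega_1$, and that this bound is tight. Our smooth game belongs to this class. Its best local elimination exceeds Arieli's bound, and under Martin's Axiom it takes continuum many rounds.

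Work on slow elimination has concentrated on outcomes. Apt [Apt07] showed that $\to$ may be unable to reach the outcome of $\leadsto$. Conditions for order independence are given in [LQQ20] and [Man24], and Crescenzi [Cre26] characterizes when local and global strict dominance agree. For weak dominance in finite games, Conitzer and Sandholm [CS05] encoded satisfiability in the choice of an elimination order. We know of no earlier bounds that separate the shortest successful local elimination of NBR from the global one.

## 2 Preliminaries

We consider two-player games $H=(T_1,T_2,p_1,p_2)$ and regard $T_1$ and $T_2$ as disjoint. In $p_i(s,t)$ the strategy of player $i$ is written first, and we drop the index when it is clear. A ***restriction*** is a pair $G=(S_1,S_2)$ with $S_i\subseteq T_i$. We identify it with $S_1\cup S_2$.

The ***beliefs*** of a player form a set of countably additive probability measures on the opponent's strategies that includes all point masses. The underlying $\sigma$-algebra contains the singletons and makes the payoffs measurable; on topological spaces it is the Borel $\sigma$-algebra. A belief is ***held in*** $G$ if it is concentrated on a measurable subset of the opponent's strategy set in $G$. The beliefs are ***pure*** if they are just the point masses. Otherwise we assume that the payoffs are bounded. We write $p(s,\mu)$ for the expected payoff. Unless stated otherwise, the results hold for every such choice of beliefs.

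Let $G'\subsetneq G$. Suppose that for every $s\in G\setminus G'$ and every belief $\mu$ of its owner held in $G$, he has a strategy $s'$ with $p(s',\mu)>p(s,\mu)$. Following [Apt05], we write

- $G\leadsto G'$ if $s'$ may be any strategy of $H$,
- $G\to G'$ if $s'$ can always be chosen in $G$,
- $G\Rightarrow G'$ if $s'$ can always be chosen in $G'$.

If $s'$ strictly dominates $s$ against the opponent's strategies in $G$, then it serves for all beliefs held in $G$.

Let $\mapsto$ be one of these relations. A ***$\mapsto$ sequence of length $\gamma$*** is a sequence $(G_\alpha)_{\alpha\le\gamma}$ with $G_0=H$, with $G_\alpha\mapsto G_{\alpha+1}$ for $\alpha<\gamma$, and with intersections at limit ordinals. By [Apt05, Theorem 4.2], all maximal $\leadsto$ sequences end in the same restriction $H^*$. It is the largest restriction in which every strategy is a best response in $H$ to a belief held in that restriction. In particular, no sequence of any of the three kinds removes a strategy of $H^*$.

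**Definition 2.1.** A sequence is ***complete*** if it ends in $H^*$. We denote by $\ell_\mapsto(H)$ the least length of a complete $\mapsto$ sequence, if there is one. $\Box$

Clearly $\ell_\leadsto(H)\le\ell_\to(H)\le\ell_\Rightarrow(H)$ whenever these are defined. They are equal if every belief has a best response in $H$, since such a response stays as long as the belief is held and can be used as $s'$ (see [Apt05, Apt07]). Each round removes a strategy, so the cardinality of a length is at most that of $T_1\cup T_2$.

We describe sequences by the rounds in which strategies leave. A ***schedule*** assigns to each strategy $s$ an ordinal or $\infty$, denoted by $e(s)$. It determines the restrictions $G_\alpha:=\{s\mid e(s)\ge\alpha\}$. It is ***legal*** for $\mapsto$ if for each $\alpha$ either $G_\alpha=G_{\alpha+1}$ or $G_\alpha\mapsto G_{\alpha+1}$. Every sequence of length $\gamma$ has a legal schedule whose ordinal values are below $\gamma$. Conversely, such a schedule gives a sequence of length at most $\gamma$ once the idle rounds are omitted.

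**Note 2.2.** *Let $e(s)<\infty$ and let $t$ be a strategy of the opponent. Then $e(t)<e(s)$ in each of the following cases:*

*(i) $e$ is legal for $\leadsto$ and $s$ is a best response to $t$ in $H$;*

*(ii) $e$ is legal for $\to$ and $s$ is a best response to $t$ in $G_\alpha$ for some $\alpha\le e(s)$.*

**Proof.** Otherwise the point mass at $t$ is held in round $e(s)$, and no admissible better response to it exists. $\Box$

## 3 Compact games with discontinuous payoffs

Let $\Gamma$ be a graph with vertex set $V$ and at least one edge. We define a game $H_\Gamma$. Player 1 has the following strategies:

- a strategy $a$,
- a strategy $w_{x,r}$ for each $x\in V$ and $r\in(0,1]$,
- a strategy $s_{x,y}$ for each ordered pair of adjacent vertices,
- any set of further strategies, called *idle*.

Player 2 has a strategy $b$ and strategies $u_x,t_x$ for each $x\in V$. The strategies $a$ and $b$ always yield $0$, and the idle ones always yield $-2$. The other payoffs are

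$$
p_1(w_{x,r},t):=\begin{cases}3-r&\text{if }t=t_x\\-r&\text{otherwise,}\end{cases}
\qquad
p_1(s_{x,y},t):=\begin{cases}1&\text{if }t\in\{u_x,t_y\}\\-2&\text{otherwise,}\end{cases}
$$

$$
p_2(u_x,s):=\begin{cases}1&\text{if }s=w_{x,r}\text{ for some }r\\-1&\text{otherwise,}\end{cases}
\qquad
p_2(t_x,s):=\begin{cases}1&\text{if }s=s_{x,y}\text{ for some }y\\-1&\text{otherwise.}\end{cases}
$$

**Theorem 3.1 (Colouring).** *Let $\chi$ be the chromatic number of $\Gamma$. Then $H_\Gamma^*=(\{a\},\{b\})$ and*

*(i) $\ell_\leadsto(H_\Gamma)=4$;*

*(ii) $\ell_\to(H_\Gamma)=2\chi+2$ if $\chi$ is finite, and $\ell_\to(H_\Gamma)=\chi$ if $\chi$ is infinite;*

*(iii) $\ell_\Rightarrow(H_\Gamma)=\chi$ if $\chi$ is uncountable.*

**Proof.** The following strict dominations can be read off the payoffs.

1. $w_{x,r}$ is dominated by $w_{x,r/2}$, and each idle strategy by $a$.
2. Once all $w_{x,r}$ are gone, $u_x$ is dominated by $b$.
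3. Once $u_x$ is gone, $s_{x,y}$ is dominated by each $w_{y,r}$. If $t_y$ is gone too, it is also dominated by $a$.
4. Once all $s_{x,y}$ are gone, $t_x$ is dominated by $b$.

(i) By 1–4, $\leadsto$ can remove the $w_{x,r}$ and the idle strategies, then the $u_x$, then the $s_{x,y}$, and then the $t_x$. The strategies $a$ and $b$ are best responses to each other, so $H_\Gamma^*=(\{a\},\{b\})$.

In $H_\Gamma$ the strategy $u_x$ is a best response to $w_{x,r}$, the strategy $s_{x,y}$ to $u_x$, and $t_x$ to $s_{x,y}$. So by Note 2.2 the schedule of any complete sequence satisfies

$$e(w_{x,r})<e(u_x)<e(s_{x,y})<e(t_x)\tag{1}$$

for all adjacent $x,y$ and all $r$. Hence four rounds are necessary.

(ii) Let $e$ be the schedule of a complete $\to$ sequence of length $\gamma$. Take adjacent $x,y$, named so that $e(s_{x,y})\le e(s_{y,x})$. By (1), $t_y$ is present in the round in which $s_{x,y}$ is removed. The only better responses to $t_y$ than $s_{x,y}$ are the $w_{y,r}$, so one of them is present too. Thus for some $r$

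$$e(u_x)<e(s_{x,y})\le e(w_{y,r})<e(u_y).$$

So $x\mapsto e(u_x)$ is a proper colouring, and $\gamma\ge\chi$. Moreover, adjacent vertices receive values at least two apart. If $\gamma$ is finite, (1) gives $1\le e(u_x)\le\gamma-3$ for every non-isolated $x$. Then $\lceil e(u_x)/2\rceil$ properly colours these vertices with at most $(\gamma-2)/2$ colours, so $\gamma\ge2\chi+2$.

Conversely, let $c:V\to\chi$ be a proper colouring. Keep $a$ and $b$, remove the idle strategies in round $0$, and put, in ordinal arithmetic,

$$e(w_{x,r}):=2c(x),\quad e(u_x):=2c(x)+1,\quad e(s_{x,y}):=2c(x)+2,\quad e(t_x):=2c(x)+3.$$

By 1, 2 and 4, only the removal of $s_{x,y}$ needs checking. At that time $u_x$ is gone. If $c(y)>c(x)$, the $w_{y,r}$ are still present. If $c(y)<c(x)$, then $e(t_y)\le2c(x)+1$, so $t_y$ is gone. In both cases 3 applies. The ordinal values of $e$ are below $2\chi+2$ for finite $\chi$, and below $\chi$ for infinite $\chi$.

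(iii) Replace each ordinal value $e(s)$ of the last schedule by $\omega\cdot e(s)$, and add $\lfloor1/r\rfloor$ in the case of $w_{x,r}$. Strategies that had to be gone earlier still are. Each dominating strategy now leaves strictly later than the one it dominates, so the new schedule is legal for $\Rightarrow$. Its ordinal values are below $\chi$, since $\chi$ is uncountable. The lower bound follows from (ii). $\Box$

**Corollary 3.2.** *There is a game $H$ with $T_1=[-1,1]\times[0,1]$, $T_2=[-1,1]$ and piecewise linear payoffs such that $H^*$ is a single joint strategy, $\ell_\leadsto(H)=4$ and $\ell_\to(H)=\ell_\Rightarrow(H)=\mathfrak c$.*

**Proof.** Take the complete graph on $(0,1]$. Put $a:=(0,0)$, $w_{x,r}:=(-r,x)$ and $s_{x,y}:=(y,x)$, and let the other points of $T_1$ be idle. Put $b:=0$, $u_x:=-x$ and $t_x:=x$. The payoffs are affine on each of finitely many sets defined by linear equations and inequalities with integer coefficients. $\Box$

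All the schedules that we constructed remove only strictly dominated strategies, and such strategies are NBR. So the same lengths apply to the transfinite versions of iterated strict dominance in the sense of [DS02], which corresponds to $\to$, and of [GKZ90], which corresponds to $\Rightarrow$.

## 4 Smooth games with one strategy deleted

Throughout this section $\kappa:=\mathrm{add}(\mathcal N)$. This cardinal satisfies $\aleph_1\le\kappa\le\mathfrak c$, and Martin's Axiom implies $\kappa=\mathfrak c$; see [BJ95].

**Theorem 4.1 (Deleted Strategy).** *There are $C^\infty$ functions $p_1,p_2$ on $[0,1]^2$ such that the game $H$ with $T_1=[0,1)$ and $T_2=[0,1]$ satisfies*

$$H^*=(\{0\},\{0\}),\qquad \ell_\leadsto(H)=4,\qquad \ell_\to(H)=\ell_\Rightarrow(H)=\kappa+1.$$

For sequences of reals write $f\le^*f'$ if $f(k)\le f'(k)$ for all but finitely many $k$. We rely on the following result.

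**Bartoszyński's Theorem** ([Bar84]; see also [BJ95, Section 2.3]). *$\kappa$ is the least cardinality of a family of non-negative summable sequences that has no summable $\le^*$-upper bound.*

Fix a Cantor set $C\subseteq[1/4,1/2]$. We first turn this theorem into a statement about one closed subset of the plane.

**Lemma 4.2.** *There is a closed set $R\subseteq[2/3,1]\times C$ whose sections $N_c:=\{w<1\mid(w,c)\in R\}$ have the following properties.*

*(i) If $0<\theta<\kappa$ and $(w_\alpha)_{\alpha<\theta}$ is a sequence in $[2/3,1)$, then some $N_c$ contains $w_\alpha$ for cofinally many $\alpha<\theta$. In particular, the sets $N_c$ cover $[2/3,1)$.*

*(ii) There is a non-increasing sequence $(L_\alpha)_{\alpha<\kappa}$ of subsets of $[2/3,1)$, each with supremum $1$, such that every $N_c$ is disjoint from some $L_\alpha$.*

**Proof.** Let $X$ be the set of non-negative sequences with sum at most $1$, with the metric $d(x,x'):=\sum_k2^{-k}|x(k)-x'(k)|$. It is compact and convex. Let $Y$ be the compact metrizable space of all tuples

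$$y=(z,z_0,z_1,\dots,z_\infty)\quad\text{with } z\in2X,\ z_j\in X,\ d(z_j,z_\infty)\le2^{-j}.$$

For such a tuple put

$$K_y:=\{x\in X\mid x\le z\}\cup\{z_0,z_1,\dots,z_\infty\},$$

where $\le$ is meant coordinatewise. The relation $x\in K_y$ is closed in $X\times Y$. For the first part of $K_y$ this is clear. For the second, pass to a subsequence along which the index $j$ is constant or tends to infinity, and use the bound $2^{-j}$.

Every non-empty compact metric space is a continuous image of the Cantor set. So there is a continuous surjection $c\mapsto y(c)$ from $C$ onto $Y$. There is also a continuous surjection $h:[0,1]\to X$ with $h(0)=h(1)=0$: map a Cantor subset of $(0,1)$ onto $X$ and extend affinely over the gaps.

For $n\ge0$ let $I_n:=[1-2^{-n}/3,\ 1-2^{-n-1}/3]$. Define $\pi:[2/3,1]\to X$ to be $2^{-n}h$ on $I_n$, after identifying $I_n$ affinely with $[0,1]$, and put $\pi(1):=0$. Then $\pi$ is continuous and $\pi(I_n)=2^{-n}X$. The set

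$$R:=\{(w,c)\mid\pi(w)\in K_{y(c)}\}$$

is therefore closed.

(i) Put $x_\alpha:=\pi(w_\alpha)$. It suffices to find $y$ such that $K_y$ contains cofinally many terms. Passing to a cofinal subsequence, we may assume that $\theta$ is $1$, $\omega$, or an uncountable regular cardinal. The case $\theta=1$ is trivial. If $\theta=\omega$, compactness gives a subsequence that converges fast enough to be used as $z_0,z_1,\dots$, with limit $z_\infty$.

Let $\theta$ be uncountable and regular. As $\theta<\kappa$, some non-negative summable $f$ satisfies $x_\alpha\le^*f$ for all $\alpha$. Replacing finitely many of its terms by $0$, we may assume that its sum is at most $1/2$. For each $\alpha$ choose a finitely supported sequence $r_\alpha$ of non-negative rationals, with sum at most $3/2$, such that $x_\alpha\le f+r_\alpha$. There are only countably many such sequences, so one of them, $r$, is chosen cofinally often. Take $z:=f+r\in2X$.

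(ii) Let $(f_\beta)_{\beta<\kappa}$ be a family of non-negative summable sequences without a summable bound. For each $\alpha<\kappa$ choose a summable $\le^*$-bound $x_\alpha$ of $\{f_\beta\mid\beta\le\alpha\}$. After changing finitely many terms, $x_\alpha\in X$. For any summable $f$, the set $\{\alpha\mid x_\alpha\le^*f\}$ is bounded in $\kappa$, since otherwise $f$ would bound every $f_\beta$.

Choose $w_{\beta,n}\in I_n$ with $\pi(w_{\beta,n})=2^{-n}x_\beta$ and put

$$L_\alpha:=\{w_{\beta,n}\mid\alpha\le\beta<\kappa,\ n\ge0\}.$$

Each $L_\alpha$ has supremum $1$. Take $c\in C$, with $y(c)=(z,z_0,\dots,z_\infty)$. The countably many sequences $2^nz$ and $2^nz_j$ have a summable $\le^*$-bound $f$. If $w_{\beta,n}\in N_c$, then $x_\beta\le^*f$. This happens only for boundedly many $\beta$, so $N_c$ misses some $L_\alpha$. $\Box$

**Proof of Theorem 4.1.** Let $g(x):=\exp(-1/x)$ for $x>0$ and $g(x):=0$ otherwise. The set

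$$Z:=([0,1]\times\{0\})\cup(C\times\{1\})\cup R$$

is closed. By Whitney's theorem on zero sets, it is the zero set of a non-negative $C^\infty$ function $\varphi$ on the plane. For a strategy $s$ of player 1 and $t$ of player 2 put

$$p_1(s,t):=g(s-\tfrac23)\,g(t-\tfrac12)-(1-s)(1-t)(s-t)^2,\qquad p_2(t,s):=-\varphi(s,t).$$

**Claim 1.** *Let $G=(S_1,S_2)$ be a restriction of $H$.*

*(a) Each $s\le1/2$ is a best response in $H$ to $t=s$.*

*(b) If $s\notin S_2\cap[0,1/2]$, then for every belief held in $G$, every subset of $[0,1)$ with supremum $1$ contains a better response than $s$.*

*(c) The better responses to $t=1$ than $s\in C$ are exactly the points of $(2/3,1)$.*

*(d) If $(s,t)\in Z$, then $t$ is a best response in $H$ to $s$. If no $s\in S_1$ has $(s,t)\in Z$, then $0$ strictly dominates $t$ against $S_1$.*

*Proof.* For $s<1$ we have

$$p_1(1,t)-p_1(s,t)=\big(g(\tfrac13)-g(s-\tfrac23)\big)\,g(t-\tfrac12)+(1-s)(1-t)(s-t)^2.$$

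This is non-negative, and it vanishes exactly when $s=t\le1/2$. That proves (a). Under the assumption of (b) it gives $p_1(1,\mu)>p_1(s,\mu)$ for each belief $\mu$ held in $G$, and (b) follows because $p_1(\cdot,\mu)$ is continuous at $1$. Part (c) follows from $p_1(s,1)=g(s-\frac23)g(\frac12)$, and (d) from the choice of $\varphi$. $\Box$

Write $e_1$ and $e_2$ for the parts of a schedule that concern the two players. By (b) and (d), $\leadsto$ can make the following four removals in succession:

1. $(1/2,1)$ for player 1, and everything outside $C\cup\{0,1\}$ for player 2;
2. $(0,1/2]\setminus C$ for player 1, and $C$ for player 2;
3. $C$ for player 1;
4. the strategy $1$ of player 2.

The two strategies $0$ are best responses to each other, so $H^*=(\{0\},\{0\})$. By (a), (d) and Note 2.2, the schedule of any complete sequence satisfies

$$e_1(w)<e_2(c)<e_1(c)<e_2(1)\qquad\text{for all }c\in C,\ w\in N_c.\tag{2}$$

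Hence $\ell_\leadsto(H)=4$.

**Claim 2.** *Every complete $\to$ sequence has length at least $\kappa+1$.*

*Proof.* Let $e$ be its schedule and put $\theta:=\sup_{c\in C}(e_1(c)+1)$. By (2), $\theta\le e_2(1)$, so it suffices to show that $\theta\ge\kappa$.

When player 1 loses a strategy $c\in C$, player 2 still has the strategy $1$. By (c), some point of $(2/3,1)$ is then present. So for each $\alpha<\theta$ we can choose $w_\alpha\in(2/3,1)$ with $e_1(w_\alpha)\ge\alpha$.

Suppose $\theta<\kappa$. By Lemma 4.2(i), some $N_c$ contains $w_\alpha$ for cofinally many $\alpha<\theta$, and hence for some $\alpha\ge e_1(c)$. Then $e_1(w_\alpha)\ge e_1(c)$, contrary to (2). $\Box$

**Claim 3.** *There is a complete $\Rightarrow$ sequence of length at most $\kappa+1$.*

*Proof.* Take $(L_\alpha)_{\alpha<\kappa}$ from Lemma 4.2(ii). For $c\in C$ choose $\beta_c$ with $1\le\beta_c<\kappa$ and $N_c\cap L_{\beta_c}=\emptyset$. Keep both strategies $0$ and put

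$$e_2(c):=\beta_c+1,\qquad e_1(c):=\beta_c+2,\qquad e_2(1):=\kappa.$$

Remove the other strategies of player 2 in round $0$. For each other strategy $s$ of player 1, let $e_1(s)$ be the least $\alpha\ge1$ with $s\notin L_\alpha$. This is $1$ if $s<2/3$, and it is at most $\beta_c$ if $s\in N_c$. Since the sets $N_c$ cover $[2/3,1)$, it is always defined and below $\kappa$.

Suppose player 1 loses $s$ in round $\alpha$. Then either $s>1/2$, or player 2 has lost $s$ earlier. All points of $L_\alpha$ survive round $\alpha$. So the removal is justified by (b).

Suppose player 2 loses $t$. Then all $s$ with $(s,t)\in Z$ are gone: they form $N_c$ if $t=c\in C$, they form $C$ if $t=1$, and otherwise there are none. So the removal is justified by (d). $\Box$

Claims 2 and 3 complete the proof. $\Box$

If the strategy $1$ is returned to player 1, the game becomes compact and continuous. With pure beliefs all three relations then need at most $\omega$ rounds, by [Ber84] and [Apt05].

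## 5 Upper bounds

We now examine whether the two examples could be simplified. Given a $\to$ sequence $(G_\alpha)_{\alpha\le\gamma}$, in this section we write $\gamma$ instead of $\infty$ in its schedule $e$. For a set $U$ of strategies put

$$U_\alpha:=\{s\in U\mid e(s)\ge\alpha\},\qquad \alpha_U:=\min\{\alpha\mid U_\alpha=\emptyset\}\le\gamma+1.$$

We begin with games on intervals. Call a pair $(s,t)$ of opposing strategies ***regular*** if, on some neighbourhood of $s$, the function $p(\cdot,t)$ is continuous and either constant or strictly monotonic. The following property will be used.

**D** The strategy sets are real intervals, each $p(\cdot,t)$ has finitely many discontinuities, and all but countably many strategies occur, in either position, in only countably many irregular pairs.

Property **D** holds for semialgebraic payoffs on intervals. Indeed, the irregular pairs form a semialgebraic set that is finite for each fixed $t$, by the monotonicity theorem [vdD98]. This set has dimension at most one, so only finitely many $s$ have an infinite section.

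It also holds for payoffs that are real analytic on an open rectangle containing $T_1\times T_2$. If $\partial p/\partial s$ vanishes identically, all pairs are regular. Otherwise the irregular pairs are among its zeros. It vanishes identically on only countably many lines parallel to the axes, and it has countably many zeros on each of the others.

**Theorem 5.1 (Intervals).** *Assume property **D** and pure beliefs. The last restriction of any $\to$ sequence is also reached by a $\to$ sequence of length less than $\omega_1\cdot\omega_1$. In particular, $\ell_\to(H)<\omega_2$ whenever it is defined.*

**Proof.** Below $U$ ranges over the non-empty intersections of $T_1$ or $T_2$ with open intervals with rational endpoints.

Let $F$ consist of the exceptional strategies in property **D** and of all strategies that are the largest or the smallest element of some $U_\alpha$. For fixed $U$ these extrema vary monotonically with $\alpha$, so they take countably many values. Thus $F$ is countable. Join two strategies outside $F$ if they form an irregular pair in either order. The components of this graph are countable.

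Let $A_0$ be the closure of $\{0\}\cup\{\alpha_U\mid U\}$ in the order topology. Let $A$ be the closure of the set consisting of

- the elements of $A_0$, and $\gamma$ and $\gamma+1$,
- $e(s)$ and $e(s)+1$ for $s\in F$,
- $\min\{e(s)\mid s\in U_a\}$ for all $U$ and all $a\in A_0$ with $U_a\ne\emptyset$,
- a countable cofinal subset of each $\alpha_U$ that has one.

The closure of a countable set of ordinals is countable, so $A_0$ and $A$ are countable. The intervals $[a,a')$ between consecutive elements of $A$ partition $[0,\gamma]$. We call them *blocks*, and call a block *long* if it is not a singleton. A strategy $s$ lies in the block that contains $e(s)$. No member of $F$ lies in a long block, and the last block is $\{\gamma\}$.

Suppose that a long block ends at $\alpha_U$. By the last item in the definition of $A$, the ordinal $\alpha_U$ has uncountable cofinality. So the members of $U$ in this block meet uncountably many components. By recursion we can choose pairwise distinct components $Q_{U,\xi}$, for all such $U$ and all $\xi<\omega_1$, each containing a member of $U$ in that block. Put $\xi_Q:=\xi$ if $Q=Q_{U,\xi}$, and $\xi_Q:=0$ for the other components.

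For $s$ in a long block and in the component $Q$, let

$$\rho(s):=\xi_Q+\text{the order type of }\{e(t)\mid t\in Q,\ e(t)<e(s)\}.$$

For other $s$ let $\rho(s):=0$. Then $\rho(s)<\omega_1$. If $s$ lies in the $\nu$-th block, put $e'(s):=\omega_1\cdot\nu+\rho(s)$. This schedule has two properties.

(P1) The functions $e$ and $e'$ order two strategies in the same way, unless they lie in the same long block and in different components. In particular, they agree on the order of every irregular pair.

(P2) If $\alpha_U>e(s)$, then some $r\in U$ has $e'(r)\ge e'(s)$.

The first is immediate. For the second, let $s$ lie in the block $[a,a')$, so that $\alpha_U\ge a'$. If $\alpha_U>a'$, then $U$ has a member in a later block. If $\alpha_U=a'$ and the block is a singleton, then $U$ has a member in it. If $\alpha_U=a'$ and the block is long, take a member of $U\cap Q_{U,\rho(s)}$ that lies in it.

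The members of $G_\gamma$ are exactly the strategies with the largest value of $e'$ allowed by the blocks, and there are countably many blocks. So it remains to show that the removals prescribed by $e'$ are legal. Let $e(s)<\gamma$, and let $t$ be an opposing strategy with $e'(t)\ge e'(s)$. We need a better response $r$ to $t$ than $s$ with $e'(r)\ge e'(s)$.

Let $a_0$ be the largest element of $A_0$ with $a_0\le e(s)$. The block of $t$ does not precede that of $s$, so $e(t)\ge a_0$. Let $B$ be the set of better responses to $t$ than $s$ in $G_{a_0}$.

*Case 1.* $B$ contains a point of continuity of $p(\cdot,t)$.

Then this point lies in some $U$ that consists of better responses than $s$. We have $\alpha_U>a_0$ and $\alpha_U\in A_0$, so $\alpha_U>e(s)$. Now apply (P2).

*Case 2.* $B$ is non-empty and consists of points of discontinuity.

Then $B$ is finite, so it contains a best response $r$ to $t$ in $G_{a_0}$. Either $e(r)=\gamma$ or Note 2.2 applies, so $e(r)\ge e(t)$. The pair $(r,t)$ is irregular, so (P1) gives $e'(r)\ge e'(t)\ge e'(s)$.

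*Case 3.* $B$ is empty.

We show that this is impossible. By Note 2.2, $e(t)<e(s)$. Since $e'(t)\ge e'(s)$, (P1) shows that $s$ and $t$ lie in the same long block and that $(s,t)$ is regular. Choose $U\ni s$ on which $p(\cdot,t)$ is constant or strictly monotonic.

If it is strictly monotonic, then $s$ is the largest or the smallest element of $U_{a_0}$. So $s\in F$, which is excluded in a long block. If it is constant, every $r\in U_{a_0}$ is a best response to $t$ in $G_{a_0}$, and so $e(r)>e(t)$. The least such $e(r)$ is an element of $A$ in the interval $(e(t),e(s)]$. So $s$ and $t$ lie in different blocks, a contradiction. $\Box$

Thus, for pure beliefs, the rectangle in Corollary 3.2 cannot be replaced by an interval unless $\mathfrak c=\aleph_1$. Likewise, the payoffs in Theorem 4.1 cannot be made real analytic or semialgebraic unless $\mathrm{add}(\mathcal N)=\aleph_1$.

Next we ask whether Corollary 3.2 has a continuous counterpart, in any dimension. We use standard facts about Cohen forcing, for which see [Kun80]. In particular, adding $\aleph_{\omega_1}$ Cohen reals to a model of GCH preserves cofinalities and makes $\mathfrak c=\aleph_{\omega_1}$.

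**Theorem 5.2 (Continuous Games).** *The following holds after adding $\aleph_{\omega_1}$ Cohen reals to a model of GCH. Let $H$ be a two-player game with Polish strategy spaces and bounded continuous payoffs. Let the beliefs be either pure or all Borel probability measures. If $\ell_\to(H)$ is defined, then $\ell_\to(H)<\mathfrak c$.*

**Proof.** Take a complete $\to$ sequence $(G_\alpha)_{\alpha\le\gamma}$ with schedule $e$. Let $U$ range over the non-empty sets in countable bases of $T_1$ and $T_2$. Choose $D_U\subseteq U$ of cardinality $\mathrm{cf}(\alpha_U)$ on which $e$ is cofinal in $\alpha_U$, and let $D:=\bigcup_UD_U$. Then $D\cap G_\alpha$ is dense in $G_\alpha$ for every $\alpha\le\gamma$.

Each $\mathrm{cf}(\alpha_U)$ is $1$ or a regular cardinal not exceeding $\mathfrak c$. Since $\mathfrak c$ is singular and of uncountable cofinality, $|D|\le\lambda$ for some infinite cardinal $\lambda<\mathfrak c$.

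**Claim 1.** *There is a complete $\to$ sequence that is definable from $H$ and the restriction of $e$ to $D$.*

*Proof.* Put $K_0:=H$, take intersections at limits, and stop on reaching $H^*$. If $\to$ can remove strategies outside $D$ from $K_\xi$, remove all of them. Otherwise remove the members of $D\cap K_\xi$ on which $e$ is least. We show by induction that each step is a $\to$ step and that

$$e(d)<e(s)\quad\text{for all }d\in D\setminus K_\xi\text{ and }s\in K_\xi.\tag{3}$$

Limits and steps of the first kind preserve (3). Consider a step of the second kind, and let $\alpha$ be the least value of $e$ on $K_\xi$. Since $K_\xi\supsetneq H^*=G_\gamma$, we have $\alpha<\gamma$. By (3),

$$D\cap G_\alpha\subseteq K_\xi\subseteq G_\alpha.$$

Take $s\in K_\xi$ with $e(s)=\alpha$ and a belief $\mu$ of its owner held in $K_\xi$. Then $\mu$ is held in $G_\alpha$, so $G_\alpha$ contains a better response to $\mu$ than $s$. The function $p(\cdot,\mu)$ is continuous by dominated convergence. By density, $D\cap G_\alpha$, and hence $K_\xi$, contains a better response too.

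So $\to$ can remove every such $s$ from $K_\xi$. As the step is of the second kind, they all belong to $D$. They are therefore exactly the strategies that we remove. The step is legal and preserves (3). Every step removes something, so the sequence reaches $H^*$. $\Box$

The game $H$ is coded by a real, and the restriction of $e$ to $D$ by $\lambda$ reals and ordinals. By the countable chain condition these parameters lie in an intermediate model $W$ obtained by adding at most $\lambda$ of the Cohen reals. In $W$ we have $2^{\aleph_0}\le\lambda^+$, and the final model is a Cohen extension of $W$.

The schedule of the sequence from Claim 1 gives a function $\Phi$ from reals to ordinals that is definable from parameters in $W$. Its range includes every ordinal below the length of that sequence. We bound this range by the usual counting of names.

Work in $W$. For a nice name $\sigma$ for a real, let $O_\sigma$ be the set of ordinals that some condition forces to equal $\Phi(\sigma)$. It is countable by the chain condition. Permuting the Cohen coordinates changes $\sigma$ but not $O_\sigma$, because the parameters lie in $W$. Each nice name uses countably many coordinates, so it can be moved into one fixed countably infinite set of coordinates. There are at most $\lambda^+$ nice names on that set. Hence the range of $\Phi$ has cardinality at most $\lambda^+<\aleph_{\omega_1}=\mathfrak c$. $\Box$

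Under Martin's Axiom the game of Theorem 4.1 has $\ell_\to(H)=\mathfrak c+1$. So we obtain the following consequence.

**Corollary 5.3.** *If ZFC is consistent, it neither proves nor refutes that some two-player game $H$ with Polish strategy spaces, bounded continuous payoffs and pure beliefs has $\ell_\to(H)$ defined and at least $\mathfrak c$. The same holds when the beliefs are all Borel probability measures.* $\Box$

## 6 Concluding remarks

Apt [Apt05] left open which of his three relations is the right one. An argument for $\to$ and $\Rightarrow$ is that a discarded strategy should not be used to discard another. It was known that this principle can change the outcome. Our examples show that it can be very costly even when a suitable order gives the same outcome. Four rounds of reasoning may have to be replaced by uncountably many, and in the smooth game the exact number depends on the axioms of set theory.

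In both games player 2 has a best response to every pure belief, and $H^*$ is a Nash equilibrium. The lower bounds use only pure beliefs, while the matching schedules work for all probabilistic ones. So the delay is caused neither by an empty outcome nor by the choice of beliefs.

Two questions remain. We do not know whether a semialgebraic two-player game on intervals with pure beliefs can have uncountable $\ell_\to$; Theorem 5.1 only bounds its cardinality by $\aleph_1$. Nor do we know whether $\mathrm{add}(\mathcal N)$ can be obtained with polynomial payoffs in higher dimensions.
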